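# Learning With Guarantee Beyond Non-Degeneracy: Exact Logarithmic Regret and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the regret of a constrained multi-armed bandit on a fixed instance with unknown rewards and constraints. For guarantees that must hold *in the mean*, one policy has logarithmic regret and violation on every feasible instance. On every strictly feasible instance, degenerate or not, its violation is eventually zero and its regret is $(C(\nu)+o(1))\ln T$. We identify the constant $C(\nu)$ and prove that it is optimal. For guarantees that must hold *on every sample path*, as in bandits with knapsacks, the same constant is optimal on non-degenerate instances. For generic arms, a second policy has regret $O(\ln^3T)$ against the best dynamic policy, uniformly over budgets of order $T$, including degenerate ones. Some condition on the arms is necessary: there are fixed instances on which $\sqrt T$ regret is unavoidable, although their optimal arm mixtures are known in advance.

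**Index Terms**—Multi-armed bandit, performance guarantee, bandits with knapsacks, asymptotic optimality, degeneracy

## 1 Introduction

Many network applications must learn which channels, workers or servers perform best while delivering a promised level of service. Cai, Liu, Chen and Lui [1] model this as a bandit that selects $m$ of $M$ arms and must keep their total level-1 reward above a threshold. For stochastic rewards, their policy LG-S has regret and violation $O(M\sqrt{MT\ln T})$.

The rate $\sqrt T$ is unavoidable if the instance may change with $T$. A deployed system, however, faces one instance. Without a guarantee, Lai and Robbins [2] showed that the regret is then logarithmic and found its exact constant. We ask what replaces their theorem under a guarantee.

The obstacle is *degeneracy* of the linear program solved by the Oracle. Outside special cases, known logarithmic bounds [4]–[7] assume non-degeneracy, and their constants diverge as the threshold approaches a degenerate value. Degeneracy arises easily. The channel selection example of [1] is itself degenerate (Section 4).

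**Contributions.** (i) For guarantees in the mean, we prove an exact Lai–Robbins law with no non-degeneracy assumption (Theorems 1 and 2). (ii) We obtain the exact regret constant of non-degenerate bandits with knapsacks (Corollary 1). (iii) For generic arms, we prove polylogarithmic knapsack regret uniformly over budgets (Theorem 3). (iv) We prove that no knapsack policy has regret $o(\sqrt T)$ on every fixed instance (Theorem 4).

Section 2 gives the model, and Section 3 the policies and theorems. Sections 4–7 contain an application, discussion, related work and conclusions. All proofs are in the appendices.

## 2 Constrained Multi-Armed Bandit Model

There are $M$ arms and $k$ guarantees. A played arm $i$ reveals an outcome from a finite set $\mathcal X$, drawn from an unknown law $\nu_i$ independently of all other outcomes. Outcome $x$ carries a reward $g(x)\in[0,1]$ and a level-1 vector $u(x)\in[0,1]^k$.

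We assume that $\nu_i$ lies in a known closed semialgebraic set of laws. Examples are all laws on $\mathcal X$, a single known law, and the laws with independent level-1 and level-2 rewards used in [1]. We call $\nu=(\nu_i)$ an *instance*. Policies know $T$.

An *action* is a set of $m$ arms, and $\mathcal A$ is the set of actions. For a threshold vector $\rho$, the *surplus* of a slot is its total level-1 vector minus $\rho$. Let $r_a$ and $c_a$ be the mean reward and mean surplus of action $a$. The Oracle solves

$$v(\nu)=\max\Big\{\sum_a w_ar_a:\ w\ge0,\ \sum_aw_a=1,\ \sum_aw_ac_a\ge0\Big\}.\tag{1}$$

An infeasible program has value $-\infty$. The instance is *strictly feasible* if some mixture has positive mean surplus in every coordinate. For $D\subseteq\mathcal A$, let $\mathrm{LP}_D$ be (1) restricted to $D$, let $v_D$ be its value, and let $I(D)$ be the set of arms used by $D$.

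By strict complementarity [8], a feasible program has an optimal solution $w^\circ$, a multiplier $\lambda\ge0$, and unique sets $B,J$ such that:

- The gaps $\Delta_a=v-r_a-\lambda^\top c_a$ are nonnegative.
- $a\in B\iff w^\circ_a>0\iff\Delta_a=0$.
- $j\in J\iff\sum_aw^\circ_ac_{a,j}=0\iff\lambda_j>0$.

Let $J_0$ be the lexicographically first maximal subset of $J$ whose rows $(c_{a,j})_{a\in B}$ are linearly independent. We call $(B,J,J_0)$ the *type* of the program. The instance is *non-degenerate* if (1) has a unique solution and $J_0=J$.

### 2.1 Regret and Violation

Let $G_t$ and $Q_t$ be the total reward and surplus after $t$ slots. Define

$$\mathrm R(T)=Tv-\mathbb EG_T,\qquad \mathrm V(T)=\max_j\,[-\mathbb EQ_{T,j}]^+ .$$

The positive part is taken after the expectation. Theorem 2(c) also bounds the realized violation plotted in [1].

A policy is *uniformly good* if, on every feasible instance and for every $\delta>0$,

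$$\mathrm R(T)\le O(T^\delta),\qquad \mathrm V(T)=O(T^\delta),\qquad \operatorname{Var}(G_T)=O(T^{1+\delta}).$$

The variance condition stops a policy from offsetting poor runs by violating the guarantee on other runs. It is automatic when $k=0$, so this definition extends that of [2].

### 2.2 Hard Guarantees

A *hard* guarantee requires $Q_T\ge0$ almost surely. We study it in the *knapsack model* [3]. Here $m=1$, $\rho<\mathbf 1$, and one arm is a known *idle* arm with $g=0$ and $u=\mathbf 1$. Calling $\mathbf 1-u$ the consumption, the guarantee says that total consumption stays within the budgets $T(\mathbf 1-\rho)$.

Let $\mathrm{OPT}_T$ be the largest expected reward of an adaptive policy that knows $\nu$ and respects the budgets. The regret is

$$\mathrm R^{\rm h}(T)=\mathrm{OPT}_T-\mathbb EG_T .$$

We can *guard* any policy by idling once some remaining budget is below one.

## 3 Policy Design

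Throughout, $L=\ln T$ and $\mathrm{KL}_a(\nu,\nu')=\sum_{i\in a}\mathrm{KL}(\nu_i,\nu_i')$.

### 3.1 LG With a Guarantee in the Mean (LG-M)

Let $\mathrm{Alt}(\nu)$ consist of the instances $\nu'$ that agree with $\nu$ on $I(B)$, have $v(\nu')>v(\nu)$, and have every $\mathrm{KL}(\nu_i,\nu_i')$ finite. Optimal play cannot distinguish them from $\nu$. Define

$$C(\nu)=\inf_{\eta\ge0}\Big\{\sum_a\eta_a(v-r_a):\ \sum_a\eta_ac_a\ge0,\ \ \sum_a\eta_a\mathrm{KL}_a(\nu,\nu')\ge1\ \ \forall\nu'\in\mathrm{Alt}(\nu)\Big\}.\tag{2}$$

This is the cost of the cheapest exploration that excludes all alternatives and itself meets the guarantee.

At a degenerate instance, both the type and the alternative set are discontinuous, so plugging in estimates fails. The next lemma restores enough continuity.

**Lemma 1.** *For each nonempty $D\subseteq\mathcal A$ there is a finite family $\mathcal F_D$ of polynomials in $(\nu_i)_{i\in I(D)}$ with the following properties.*

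*(a) Their signs determine the feasibility and type of $\mathrm{LP}_D$.*

*(b) Suppose instances $\nu^n\to\nu'$ have the same signs as $\nu'$ and satisfy $v(\nu^n)>v_D(\nu^n)$. Then $\nu'$ is a limit of instances $\nu''$ that agree with $\nu'$ on $I(D)$ and satisfy $v(\nu'')>v_D(\nu')$.*

Put $\epsilon=L^{-1/8}$. Let $\mathcal N(\hat\nu)$ contain all tuples of laws on $\mathcal X$ within $\ell_1$-distance $\epsilon$ of $\hat\nu$ on every arm. To *read* the sign of a polynomial at $\hat\nu$, report zero if it vanishes somewhere on $\mathcal N(\hat\nu)$, and otherwise report its sign there. For fixed $\nu$ and large $T$, the reading is correct whenever the relevant arms are estimated to within $\epsilon$.

The subroutine **Steer** takes a type, estimates $\hat c_a$, and a target $\tau\in\mathbb R^{J_0}$. Let $Z_t$ be $\tau$ minus the surplus it has collected in the coordinates $J_0$ after $t$ slots. Let $e=Z_t/\|Z_t\|$, or any unit vector if $Z_t=0$. Steer samples from a mixture $w$ on $B$ that maximizes the smallest of

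$$e^\top\sum_aw_a\hat c_{a,J_0}\qquad\text{and}\qquad\sum_aw_a\hat c_{a,j}\quad(j\notin J).\tag{3}$$

The first term is omitted if $J_0=\emptyset$. If no term remains, $w$ is arbitrary.

**Lemma 2.** *Suppose Steer receives the true type of a feasible $\mathrm{LP}_D$ and sufficiently accurate estimates. There are constants $\alpha,\kappa>0$ and a linear map $\Gamma$ such that:*

*(a) Each surplus coordinate $j\notin J$ has conditional mean at least $\kappa$ in every slot.*

*(b) $\mathbb E\exp(\alpha\|Z_t\|)\le\exp(\alpha\|\tau\|-\kappa t)+O(1)$.*

*(c) $(r_a-v_D,\ c_{a,J})=\Gamma c_{a,J_0}$ for all $a\in B$.*

By (c), controlling the coordinates $J_0$ also controls the expected reward and all other tight guarantees.

**Algorithm 1. LG-M**

1. Play each action $\lceil\sqrt L\rceil$ times, obtaining empirical laws $\hat\nu$. Read the signs of $\mathcal F_{\mathcal A}$ to guess $B$. Then read the signs $\sigma$ of $\mathcal F_B$.
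2. Let $\mathcal T$ contain the instances $\nu'$ that have signs $\sigma$, lie within $2\epsilon$ of $\hat\nu$ on $I(B)$, and satisfy $v(\nu')>v_B(\nu')$. A *plan* is an integer vector with $n_a\ge\sqrt L$, $\sum_an_a\le L\ln L$, and
$$\sum_an_a\mathrm{KL}_a(\xi,\nu')\ge L\quad\text{for all }\xi\in\mathcal N(\hat\nu),\ \nu'\in\mathcal T.\tag{4}$$
3. Among plans with $\sum_an_a\hat c_a\ge L^{15/16}\mathbf 1$, minimize $\sum_an_a(v(\hat\nu)-\hat r_a)$. If there is none, take a plan minimizing $\sum_an_a$.
4. Play each action $n_a$ times. Then make $\lceil L^2\rceil$ *check plays* of each action in $B$. Let $\hat\nu'$ be the empirical laws from this step alone.
5. Test whether $\hat\nu'\in\mathcal N(\hat\nu)$ and the signs of $\mathcal F_B$ read at $\hat\nu'$ equal $\sigma$. If so, run Steer until slot $T$ with the type given by $\sigma$. Its target is minus the $J_0$-surplus of the check plays.
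6. If the test fails or an earlier step is impossible, play each action $\lceil L^2\rceil$ times. Read the type of (1) from these plays and run Steer with target zero. If no type results, play arbitrarily.

Steer uses the most recent estimates available when it starts.

### 3.2 LG With a Hard Guarantee (LG-H)

Let $z\in\mathbb R_+^{1+k}$ list the remaining time and budgets. The matrix $A$ has a column $(1,d_i)$ for each arm, where $d_i$ is its mean consumption. It also has a unit slack column of reward zero for each budget. Consider

$$\Phi(z)=\max\{r^\top y:\ Ay=z,\ y\ge0\}.\tag{5}$$

**Algorithm 2. LG-H** (guarded)

1. Play each arm $\lceil L^2\rceil$ times, and estimate $A$ and $r$.
2. While at least $L^2$ slots remain, solve the estimated program (5) at the current $z$. Play the arm with the largest entry, which may be the idle arm.
3. Idle in the remaining slots.

We call the arms *generic* if they satisfy two conditions.

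- **(G1)** Every dual feasible basis of (5) has nonzero reduced costs on all nonbasic columns.
- **(G2)** The consumption of every non-idle arm has a nonsingular covariance matrix.

Neither condition involves the budgets. Call the model *unrestricted* if the points $(g(x),u(x))$ affinely span $\mathbb R^{1+k}$ and non-idle arms may have any law. In that model, almost every instance is generic, since each reduced cost is a nonzero linear function of the mean rewards.

### 3.3 Regret and Violation Analysis

**Theorem 1.** *If a uniformly good policy has $\mathrm V(T)=o(\ln T)$ on a feasible instance $\nu$, then*
$$\liminf_{T\to\infty}\mathrm R(T)/\ln T\ge C(\nu).$$

**Theorem 2.** *LG-M is uniformly good, and has the following properties.*

*(a) On every feasible instance, $\mathrm R(T)$ and $\mathrm V(T)$ are $O(\ln T)$.*

*(b) On every strictly feasible instance, $C(\nu)<\infty$, $\mathrm V(T)=0$ for all large $T$, and*
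$$\mathrm R(T)=(C(\nu)+o(1))\ln T.$$

*(c) On every non-degenerate instance, $\mathbb E\big([-Q_{T,j}]^+\big)=O(1)$ for each $j$.*

**Corollary 1.** *For $m=1$ and non-degenerate $\nu$,*
$$C(\nu)=\sum_{i\notin B}\frac{\Delta_i}{K_i},\qquad K_i=\inf\big\{\mathrm{KL}(\nu_i,\xi):\ \mathbb E_\xi[g+\lambda^\top(u-\rho)]>v\big\},$$
*where $\xi$ ranges over the allowed laws of arm $i$.*

*In the unrestricted knapsack model, guarded LG-M has $\mathrm R^{\rm h}(T)=(C(\nu)+o(1))\ln T$ on every non-degenerate instance. No policy whose regret is subpolynomial on all such instances has a smaller constant on any of them.*

**Theorem 3.** *Fix generic arms and $b>0$. Uniformly over all budgets in $[bT,T]^k$, LG-H satisfies*
$$\mathrm R^{\rm h}(T)=O(\ln^3T).$$

**Theorem 4.** *There are a constant $c>0$ and knapsack instances $\nu_\theta$, $\theta\in[1/8,3/8]$, with four non-idle arms, six resources and fixed $\rho$, such that every policy satisfies*
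$$\limsup_{T\to\infty}\mathrm R^{\rm h}_\theta(T)/\sqrt T\ge c\qquad\text{for almost every }\theta.$$

The instances in Theorem 4 do not depend on $T$. The bound matches the worst-case upper bound of [3] up to logarithmic factors.

## 4 Applications

Consider the multichannel selection problem in Table 1 of [1], with $m=3$ and $\rho=1.5$. The availabilities $u_i$ and mean compound rewards $g_i$ are:

| Channel | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $u_i$ | .15 | .2 | .2 | .1 | .6 | .55 | .25 | .4 | .35 | .7 |
| $g_i$ | .0975 | .11 | .12 | .07 | .12 | .1375 | .125 | .12 | .14 | .07 |

Channels 5, 6 and 9 meet the threshold exactly. They maximize the total of $g_i+\lambda u_i$ for every $\lambda\in[1/70,1/5]$, uniquely so in the interior. The instance is therefore degenerate, with $J=\{1\}$ and $J_0=\emptyset$.

It is strictly feasible, because channels 5, 6 and 10 have total availability $1.85$. With throughput quantized to finitely many levels, Theorem 2 gives zero violation for large $T$ and asymptotically optimal logarithmic regret.

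## 5 Discussions

Under a guarantee in the mean, the learner has only to find and follow an optimal mixture. Under a hard guarantee, random fluctuations decide which of several tight budgets runs out first.

For generic arms, the linear program fixes all but $\tilde O(\sqrt T)$ of the plays. Every good policy then faces nearly the same fluctuations, and they cancel in the regret. When arms are tied, an informed policy can choose among them according to its luck so far. A learner cannot separate that luck from an error of order $T^{-1/2}$ in the means. This is the mechanism behind Theorem 4.

## 6 Related Work

Worst-case bounds of order $\sqrt T$ for constrained bandits appear in [1], [3], [9], [10]. Logarithmic knapsack bounds [4]–[7] require non-degeneracy or special structure, such as one resource or deterministic consumption. The $\sqrt T$ lower bounds of [6] use instances that move with $T$, so they leave the fixed-instance question open.

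Exact constants are known for known costs [11], and logarithmic bounds for round-wise safety [12]. Polylogarithmic regret with $\tilde O(\sqrt T)$ violation, counted without cancellation, is shown in [13]. Jiang and Ye [14] obtain fast rates in expectation for constrained Markov decision processes by identifying an optimal basis. They measure sample complexity rather than the cost of exploration. To our knowledge, no earlier work gives the exact constant for general unknown long-term constraints.

Several of our tools are borrowed. Program (2) adapts that of Graves and Lai [15]. The plan, test and recovery structure follows [16], the drift argument follows Hajek [17], and feedback control of budgets appears in [4], [7]. Reading signs is a form of Hodges' estimator, and the last step of Theorem 4 follows Le Cam's treatment of superefficiency [18]. Playing the largest entry of a re-solved program comes from Vera and Banerjee [19], whose requests reveal their consumption before the decision.

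## 7 Conclusion and Future Work

Guarantees in the mean admit a Lai–Robbins law regardless of degeneracy. Hard guarantees admit polylogarithmic regret for generic arms, but cost $\sqrt T$ on some fixed instances.

LG-M is not computationally efficient, and its convergence is not uniform over instances. We have not optimized the logarithmic power in Theorem 3, or classified the non-generic knapsack instances. These are natural next questions.

## Appendix A: Proofs of the Lemmas

In all proofs $T$ is large. Constants in Appendices A–D may depend on the instance.

**Proof of Lemma 1.** Write $I=I(D)$. By the Tarski–Seidenberg theorem, the set of $\nu_I$ of each type is semialgebraic. So is the set $S$ whose fiber over $\nu_I$ is the closure of
$$\{\nu_{I^c}:\ v(\nu_I,\nu_{I^c})>v_D(\nu_I)\}.$$

Hardt's triviality theorem [20, Thm. 9.3.2] splits the base into finitely many semialgebraic pieces $Y_l$. Over each piece, $S$ is homeomorphic to a product $Y_l\times F_l$, compatibly with projection. Let $\mathcal F_D$ contain the polynomials defining the types and the pieces. This gives (a).

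In (b), all points lie over one piece, and $F_l$ is compact. Pass to a subsequence along which the $F_l$-coordinates converge. It follows that $\nu'\in S$. ∎

**Proof of Lemma 2.** On $B$, each row in $J$ is a combination of the rows in $J_0$, and $r_a-v_D=-\lambda_J^\top c_{a,J}$. This proves (c).

The all-ones row is independent of the rows in $J_0$, since the latter annihilate $w^\circ$. Small perturbations of $w^\circ$ within the simplex on $B$ therefore realize every sufficiently small $J_0$-surplus. They also keep the coordinates outside $J$ positive.

Thus the max-min value of (3) under the true means is bounded below by a positive constant, uniformly in $e$. With accurate estimates, each true term at the chosen mixture is at least some $\kappa_0>0$. This proves (a).

The increments of $Z_t$ are bounded, so $\|Z_t\|$ has conditional drift at most $-\kappa_0+O(1/\|Z_t\|)$. For small $\alpha$ and $\kappa\le\kappa_0$, Taylor expansion gives
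$$\mathbb E_t\exp(\alpha\|Z_{t+1}\|)\le e^{-\kappa}\exp(\alpha\|Z_t\|)+O(1).$$
Iterating proves (b). ∎

## Appendix B: Proof of Theorem 1

Let $\bar N_a$ be the expected number of plays of $a$. Then
$$0\le\sum_a\bar N_a\Delta_a=\mathrm R(T)-\lambda^\top\mathbb EQ_T\le\mathrm R(T)+\|\lambda\|_1\mathrm V(T).\tag{6}$$
Hence $|\mathbb EG_T-Tv|=O(T^\delta)$ on every feasible instance.

Fix $\nu'\in\mathrm{Alt}(\nu)$ and let $E=\{G_T\le T(v(\nu)+v(\nu'))/2\}$. Chebyshev's inequality gives $\mathbb P_\nu(E)\to1$ and $\mathbb P_{\nu'}(E)=O(T^{\delta-1})$ for every $\delta>0$. The chain rule and data processing inequality yield
$$\sum_{a\notin B}\bar N_a\mathrm{KL}_a(\nu,\nu')\ge\mathbb P_\nu(E)\ln\frac1{\mathbb P_{\nu'}(E)}-\ln2\ge(1-o(1))L.\tag{7}$$

Suppose $\mathrm R(T)/L\to\ell<\infty$ along a subsequence. By (6), we may also assume that $\bar N_a/L\to\eta_a$ for each $a\notin B$. By (7), these limits satisfy the information constraints in (2).

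Write $f_a=(r_a-v,c_a)$. Coordinatewise,
$$\sum_{a\in B}\frac{\bar N_a}Lf_a\ge(-\ell,0)-\sum_{a\notin B}\eta_af_a-o(1).$$
The vectors dominated by nonnegative combinations of $(f_a)_{a\in B}$ form a finitely generated cone, which is closed. So there are $\eta_a\ge0$ for $a\in B$ with $\sum_a\eta_af_a\ge(-\ell,0)$. Therefore $C(\nu)\le\ell$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Let $\mathcal G_1$ be the event that $\hat\nu$ is within $\epsilon/2$ of $\nu$. On $\mathcal G_1$, the guesses $B$ and $\sigma$ are correct.

**Step 1: The plan.** Call $\eta$ *robust* if all its entries are positive and, for some $\delta>0$,
$$\sum_a\eta_a\mathrm{KL}_a(\nu,\nu')\ge1+\delta\qquad\text{on }\mathrm{Alt}(\nu).$$
The map $\mathrm{KL}(\nu_i,\cdot)$ is continuous into $[0,\infty]$. So the inequality extends to the closure of the set of all instances that agree with $\nu$ on $I(B)$ and have larger value.

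Robust vectors exist. Indeed, $\Delta_a>0$ outside $B$, so $\lambda$ remains a dual certificate after small changes outside $I(B)$. Thus $\mathrm{Alt}(\nu)$ is at positive distance from $\nu$, and Pinsker's inequality applies.

For robust $\eta$ and large $T$, the vector $\lceil\eta L\rceil$ is a plan throughout $\mathcal G_1$. Otherwise (4) fails along sequences $\xi^T\to\nu$ and $\nu^T\to\nu'$, with $\nu^T\in\mathcal T$. Lemma 1(b) places $\nu'$ in the closure just described. Joint lower semicontinuity of KL gives $\sum_a\eta_a\mathrm{KL}_a(\nu,\nu')\le1$, a contradiction.

On $\mathcal G_1$, replacing $\hat r_a,\hat c_a$ by the true means changes the totals of any plan by $O(L^{7/8}\ln L)$.

Suppose $\nu$ is strictly feasible. Mixing with a strictly feasible solution shows that $v(\hat\nu)=v+O(\epsilon)$. Adding a large multiple of that solution to a robust vector shows that $C(\nu)<\infty$.

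Now take a near-optimal solution of (2), add a small multiple of a strictly feasible mixture of full support, and scale up slightly. The result is robust, has positive surplus, and costs arbitrarily little more than $C(\nu)$. Hence, uniformly on $\mathcal G_1$, the chosen plan satisfies
$$\sum_an_a(v-r_a)\le(C(\nu)+o(1))L,\qquad\sum_an_ac_a\ge\tfrac12L^{15/16}\mathbf 1.\tag{8}$$

If $\nu$ is not strictly feasible, no plan meets the surplus requirement on $\mathcal G_1$. The chosen plan then has $\sum_an_a=O(L)$.

**Step 2: Wrong commitments.** Let $\mathcal H$ be the event that Steer starts with $O(\epsilon)$-accurate estimates and the true type of some $\mathrm{LP}_D$ with $v_D=v$. We show that $\mathbb P(\mathcal H^c)=O(1/T)$.

An estimate from at least $L^2$ fresh samples errs by more than $\epsilon$ with probability $e^{-\Omega(L^{7/4})}$. Outside this event, line 6 produces $\mathcal H$. Passing line 5 implies that $\nu$ has signs $\sigma$ and is within $2\epsilon$ of $\hat\nu$ on $I(B)$. Then either $v_B=v$ and $\mathcal H$ holds, or $\nu\in\mathcal T$.

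Csiszár's inequality [21] says that the empirical law of $n$ samples from $\nu_i$ lies in a closed convex set $\mathcal C$ with probability at most $\exp(-n\min_{\xi\in\mathcal C}\mathrm{KL}(\xi,\nu_i))$. Given line 1, the sample sizes in line 4 are fixed and the arms are independent. So if $\nu\in\mathcal T$, (4) bounds the probability of passing by $e^{-L}=1/T$.

**Step 3: Regret and violation.** Let $\mathcal G\subseteq\mathcal G_1$ be the event that $\hat\nu'$ is also within $\epsilon/2$ of $\nu$. On $\mathcal G$ the test passes and $\mathcal H$ holds. Moreover, $\mathbb P(\mathcal G^c)=e^{-\Omega(L^{1/4})}$.

We split the expectations of $\sum_t(r_{a_t}-v)$ and $\sum_tc_{a_t}$ over three events. The event $\mathcal H^c$ contributes $O(1)$.

On $\mathcal H$, condition on the history before Steer. By Lemma 2, Steer's expected total of $(r_a-v,c_{a,J})$ is $\Gamma\tau+O(1)$, and its other surplus coordinates gain $\Omega(T)$. Both $\|\tau\|$ and the number of earlier slots are $O(L^2)$. So $\mathcal H\setminus\mathcal G$ adds at most $o(1)$ to the regret and the shortfall.

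On $\mathcal G$, the check plays and Steer together contribute $\Gamma(\tau-\bar\tau)+O(1)$, where $\bar\tau=-\lceil L^2\rceil\sum_{a\in B}c_{a,J_0}$. The vector $\tau-\bar\tau$ has mean zero on $\mathcal G_1$ and size $O(L^2)$. Its expectation on $\mathcal G$ is therefore $o(1)$. We conclude that
$$\mathrm R(T)=\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_an_a(v-r_a)\Big]+O(\sqrt L),\qquad\mathbb EQ_T\ge\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_an_ac_a\Big]-O(\sqrt L).$$
Step 1 now gives (a), together with zero violation and the upper bound in (b).

**Step 4: Variance.** On $\mathcal H$, Steer's total of $r_{a_t}-v$ is a linear function of $\tau$, the final $Z_t$, and a martingale with bounded increments. Its second moment is $O(T)$. The event $\mathcal H^c$ and the reward noise each add $O(T)$. So LG-M is uniformly good, and Theorem 1 completes (b).

**Step 5: Realized surplus.** A non-degenerate instance is strictly feasible, by the perturbation in Lemma 2. Its optimal solution is unique, so on $\mathcal H$ Steer uses the true type, with $J_0=J$.

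On $\mathcal G$, once Steer has started, the $J$-surplus equals the realized surplus of line 1 and the plan, minus Steer's current $Z$. Lemma 2, (8) and Azuma's inequality give two facts:

- With probability $1-O(1/T)$, we have $Q_t\ge-O(L^2)\mathbf 1$ for all $t$.
- With probability $1-e^{-\Omega(L^{1/4})}$, we have $Q_t\ge\mathbf 1$ throughout the last $L^3$ slots.

Together they prove (c). ∎

**Proof of Corollary 1.** Suppose $\nu'$ agrees with $\nu$ on $B$ and has the same value. Complementary slackness and $J_0=J$ force its multiplier to be $\lambda$. Hence $v(\nu')>v$ exactly when some gap becomes negative, and the information constraints reduce to $\eta_i\ge1/K_i$.

The objective of (2) equals $\sum_i\eta_i\Delta_i+\lambda^\top\sum_i\eta_ic_i$, whose last term is nonnegative. To make that term zero, cancel the coordinates $J$ with signed weights on $B$, then add a large multiple of $w^\circ$. This proves the formula.

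*Upper bound.* The remaining budget is $(T-t)(\mathbf 1-\rho)+Q_t$. By Step 5, guarding costs $O(1)$ in expectation. Also $\mathrm{OPT}_T\le Tv$.

*Lower bound.* Guarded Steer with the true means and target $\sqrt L\,\mathbf 1$ shows in the same way that $\mathrm{OPT}_T\ge Tv-O(\sqrt L)$. So $\mathrm R$ and $\mathrm R^{\rm h}$ differ by $o(L)$.

Let $D_T$ be the martingale part of $G_T+\lambda^\top Q_T$. Under a hard guarantee, $Tv+D_T-G_T$ lies in $[0,O(T)]$ and has mean $\mathrm R(T)$. Subpolynomial regret therefore implies the variance condition, and (7) holds for every non-degenerate alternative.

Such alternatives approach $K_i$. Take a law $\xi$ for arm $i$ with negative gap, and move it toward $\nu_i$ until the gap is barely negative. This does not increase KL. Now pivot arm $i$ into the basis. After an arbitrarily small perturbation of $\xi$, the ratio test has no tie.

The entering weight is at most one, so the pivot element is at least the smallest old basic value. The other nonbasic gaps therefore change only slightly and stay positive, and the leaving variable gets a positive gap. The new optimum is thus non-degenerate. Hence $\liminf\bar N_i/L\ge1/K_i$, and (6) finishes the proof. ∎

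## Appendix D: Proof of Theorem 3

Constants here do not depend on the budgets. Count vectors have zero slack coordinates.

**Step 1: The linear program.** By (G1), program (5) has a unique solution $y(z)$. It is piecewise linear and Lipschitz in $z$. Writing the loss in reduced costs gives, for some $c>0$,
$$\Phi(Ay)-r^\top y\ge c\,\|y-y(Ay)\|\qquad\text{for all }y\ge0.\tag{9}$$

Draw the outcomes of each arm in advance. Let $W(N)$ be the total centered consumption in the first $N_i$ outcomes of each arm $i$, with time coordinate zero. With probability $1-O(T^{-2})$, the estimates have error $\delta=O(L^{-1/2})$ and
$$\|W(N)-W(N')\|=O\big(\sqrt{L\|N-N'\|_1}\big)\tag{10}$$
for all counts up to $T$. The pathwise statements below are made on this event. Its complement contributes $o(1)$ to all expectations.

Let $z_t$, $s_t=T-t$ and $N_t$ be the residual vector, remaining time and counts after $t$ slots. By (G2), non-idle arms have positive mean consumptions. Shrinking the non-idle entries of $y(z_t)$ by a factor $1-O(\delta)$, and refilling with idle and slack entries, gives a feasible point of the estimated program.

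Its solution $\hat y$ therefore has $r^\top\hat y\ge\Phi(z_t)-O(\delta s_t)$ and $A\hat y=z_t+O(\delta s_t)$. By (9), $\hat y=y(z_t)+O(\delta s_t)$. So the arm $i$ chosen in line 2 satisfies
$$y_i(z_t)\ge s_t/(2M).\tag{11}$$
In particular, the guard never overrides line 2.

**Step 2: The benchmark.** Put
$$S_1=\lceil L\sqrt T\rceil,\quad S_2=\lceil L\sqrt{S_1}\rceil,\quad n^0_i=\lfloor(y_i(z_0)-2S_1)^+\rfloor,\quad z^*=z_0-W(n^0).$$
Let $\mathcal B$ be an optimal basis at $z^*$, with dual vector $p\ge0$ and gaps $\Delta_i=p^\top A_i-r_i$. If $z^*\not\ge0$, use any dual feasible basis. These objects depend only on the first $n^0$ outcomes.

The final counts $N$ of any policy that respects the budgets satisfy
$$r^\top N\le p^\top\big(z_0-W(N\vee n^0)\big).\tag{12}$$
If $N\ge n^0$, this is weak duality. Otherwise some entry of $N$ is at least $2S_1$ below that of $y(z_0)$. Then (9) and (10) give $r^\top N\le\Phi(z_0)-\Omega(S_1)$, while the right side of (12) is at least $\Phi(z_0)-O(\sqrt{LT})$.

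Given the first $n^0$ outcomes, $W(N\vee n^0)-W(n^0)$ is a sum of martingale differences. Hence $\mathrm{OPT}_T\le\mathbb E[p^\top z^*]+o(1)$.

We show below that LG-H has $N_T\ge n^0$. It also satisfies the identity
$$r^\top N_T=p^\top(z_0-W(N_T))-Y,\qquad Y=p^\top z_T+\sum_i\Delta_iN_{T,i}.$$
It therefore suffices to prove $\mathbb EY=O(L^3)$.

**Step 3: A bound for every $z^*$.** Let $t_0=O(L^2)$ be the end of line 1. Put $t_1=T-S_1$, $t_2=T-S_2$ and $h_t=y(z^*)-(N_t-N_{t_0})$. Then
$$e_t:=z_t-Ah_t=W(n^0)-W(N_t)-AN_{t_0}.$$
If $h_t\ge0$, it is supported on $\mathcal B$, so $y(z_t)=h_t+O(\|e_t\|)$. If also $\|e_t\|=o(s_t)$, then by (11) the played arm $i$ belongs to $\mathcal B$ and
$$h_{t+1,i}\ge s_t/(4M).\tag{13}$$

Up to $t_1$ we have $\|e_t\|=O(\sqrt{LT})=o(S_1)$, so $h_t\ge0$ by induction. The arm entries of $h_{t_1}$ sum to $S_1+t_0$, and $y(z^*)=y(z_0)+o(S_1)$. Hence $N_{t_1}\ge n^0$.

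From then on $\|N_t-n^0\|_1=O(S_1)$, so $\|e_t\|=O(\sqrt{LS_1})=o(S_2)$. The induction thus continues to $t_2$. Only basic arms are played between $t_0$ and $t_2$, and
$$p^\top z_T\le p^\top z_{t_2}=r^\top h_{t_2}+o(S_2)=O(S_2).$$
Therefore $Y=O(S_2)$.

**Step 4: A bound for typical $z^*$.** Suppose every basic entry of $y(z^*)$ is at least $S_2$. By (13), every entry of $A_{\mathcal B}^{-1}z_{t_1}$ is at least $S_2/2$. We claim that these entries stay positive until line 2 ends.

While they are positive, (11) allows only basic arms. An entry then changes only through noise and plays of its own arm. If it has had no play since $t_1$, it is at least $S_2/2-O(\sqrt{LS_1})>0$. If its last play occurred with $s\ge L^2$ slots left, it is at least
$$s/(2M)-1-O(\sqrt{Ls})>0.$$
This proves the claim by induction. When line 2 ends, $p^\top z_t=\Phi(z_t)\le L^2$. Thus $Y=O(L^2)$.

**Step 5: Anti-concentration.** By (G1), some arm has positive mean reward. Since the budgets are at least $bT$, some non-idle arm has $n_i^0=\Omega(T)$.

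Let $\ell$ be a row of the inverse of any basis. If it involves only time, then $|\ell z^*|=\Omega(T)$. Otherwise (G2) and the Berry–Esseen theorem give
$$\mathbb P(|\ell z^*|<S_2)=O(S_2/\sqrt T),$$
uniformly in $z_0$. There are finitely many such rows, so
$$\mathbb EY=O\big(L^2+S_2^2/\sqrt T\big)=O(L^3).\qquad∎$$

## Appendix E: Proof of Theorem 4

**The instances.** Let $T=4n$. Resources 1–4 have budget $2n$, and resources 5 and 6 have budget $n$. Each non-idle arm has reward one. The consumptions are:

| Arm | Consumption |
|---|---|
| 1 | $(\alpha,\alpha,0,0,1,0)$ |
| 2 | $(\xi,\xi,\zeta,\zeta',0,1)$ |
| 3 | $(\xi,\xi',\zeta,\zeta,0,1)$ |
| 4 | $(1,1,1,1,0,0)$ |

Here $\alpha\sim\mathrm{Ber}(1/2-\theta)$, $\xi,\xi'\sim\mathrm{Ber}(\theta)$ and $\zeta,\zeta'\sim\mathrm{Ber}(1/2)$, all independent. The optimal mixtures do not depend on $\theta$.

**Step 1: A reduced game.** The player is shown a string $\omega$ of $n$ outcomes of arm 1, and then makes $n$ adaptive plays of arms 2 and 3. It pays $\max_{j\le4}S_j$, where $S_j$ is the total consumption of resource $j$ in these $2n$ outcomes.

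Any strategy gives a knapsack policy of reward $4n-\max_jS_j$, by finishing with arm 4.

Conversely, simulate a knapsack policy using $\omega$, and then complete its plays of arms 1–3. Each added play raises $\max_jS_j$ by at most one. So the policy's reward is at most $4n-\max_jS_j$.

Thus $\mathrm R^{\rm h}_\theta\ge\mathbb E_\theta X_\theta(\omega)$. Here $X_\theta(\omega)\ge0$ is the strategy's conditional expected payment minus the least one achievable with knowledge of $\theta$.

**Step 2: Two explanations of one string.** Let $\theta_\pm=\theta\pm h/\sqrt n\in[1/8,3/8]$, where $h$ is a large constant. Let $E$ be the set of strings whose sum of $\alpha$'s is within $\sqrt n$ of $n(1/2-\theta)$. Fix $\omega\in E$, and write $\mathbb E_\pm$ for conditional expectations under $\theta_\pm$.

Arms 2 and 3 have equal means, so $\mathbb E_\pm S_j$ does not depend on the strategy. Under $\theta_+$, the mean totals of resources 1 and 2 exceed those of resources 3 and 4 by at least $(h-1)\sqrt n$.

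Always playing arm 2 keeps $S_1=S_2$. By integrating Hoeffding's inequality, its expected payment is at most
$$\mathbb E_+S_1+3e^{-(h-1)^2/2}\sqrt n.$$
Every strategy pays at least $\mathbb E_+S_1+\frac12\mathbb E_+|S_1-S_2|$. Under $\theta_-$, the same argument applies with the resource pairs and the two arms exchanged. Therefore
$$X_{\theta_+}(\omega)+X_{\theta_-}(\omega)\ge\tfrac12\mathbb E_+|S_1-S_2|+\tfrac12\mathbb E_-|S_3-S_4|-6e^{-(h-1)^2/2}\sqrt n.\tag{14}$$

**Step 3: Early mistakes persist.** Put $n'=\lfloor n/(160h^2)\rfloor$. Each play reveals at most two variables that depend on $\theta$. The laws of the first $n'$ plays thus have KL divergence at most
$$2n'\frac{(2h/\sqrt n)^2}{\theta_-(1-\theta_-)}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. If $N_2,N_3$ count these plays, then $\mathbb E_+N_3+\mathbb E_-N_2\ge n'/2$.

Suppose $\mathbb E_+N_3\ge n'/4$; the other case is treated in the same way. The running difference $D_t$ between resources 1 and 2 is a martingale with bounded increments. It satisfies
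$$\mathbb E_+D_{n'}^2=2\theta_+(1-\theta_+)\mathbb E_+N_3\ge n'/20,\qquad\mathbb E_+D_{n'}^4=O(n'^2).$$
The inequalities of Jensen and Hölder give
$$\mathbb E_+|D_n|\ge\mathbb E_+|D_{n'}|\ge\frac{(\mathbb E_+D_{n'}^2)^{3/2}}{(\mathbb E_+D_{n'}^4)^{1/2}}\ge\frac{c_1\sqrt n}{h},$$
with $c_1>0$ absolute. For a sufficiently large fixed $h$, the right side of (14) is at least $c_2\sqrt n$ with $c_2>0$.

Chebyshev's inequality gives $\mathbb P_\theta(E)\ge3/4$. On $E$, Taylor expansion bounds the log-likelihood ratios of $\theta_\pm$ to $\theta$ by $O(h^2)$ in absolute value. Averaging over $\omega$ yields, uniformly in $\theta$,
$$\mathrm R^{\rm h}_{\theta_+}(4n)+\mathrm R^{\rm h}_{\theta_-}(4n)\ge c_3\sqrt n,\qquad c_3>0.\tag{15}$$

**Step 4: Fixed instances.** Let $\Theta_n=\{\theta:\mathrm R^{\rm h}_\theta(4n)\ge c_3\sqrt n/2\}$. It is measurable because the regret is continuous in $\theta$. By (15), it contains at least one of any two parameters at distance $2h/\sqrt n$. So it fills at least half of every subinterval, up to an error $O(n^{-1/2})$.

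By the reverse Fatou lemma, $\limsup_n\Theta_n$ fills at least half of every subinterval. By the Lebesgue density theorem, it has full measure. The theorem follows with $c=c_3/4$. ∎
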